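# BEYOND THE CUBE-ROOT RATE FOR FINITE-DIFFERENCE DERIVATIVE ESTIMATION OF FINITE MARKOV CHAINS VIA BLOCKWISE COMMON RANDOM NUMBERS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dai (1997) proved that *common random numbers* (CRN), shared transition by transition and subject to a recurrence condition, make the *finite-difference* (FD) estimate of a steady-state derivative of a finite Markov chain converge at rate $N^{-1/3}$ in the run length $N$. We give an exact simulation scheme that shares random numbers in blocks. It takes linear time and needs only $N$ and the transition probabilities out of the visited states. For every finite irreducible chain with twice continuously differentiable transition probabilities and costs, the same estimator then converges at rate $N^{-1/2}$. No coupling of two runs has a better rate if the chain is aperiodic and its asymptotic variance has a nonzero derivative. If the possible transitions do not depend on the parameter and the data are $C^{k+\ell}$, antithetic pairs of runs give the rate $N^{-\ell/(k+\ell)}$ for every difference formula of order $\ell$ for the $k$th derivative. This is $N^{-2/3}$ for the symmetric difference. The exponent is optimal, uniformly on parameter intervals, for integer costs, rational weights, and a nonvanishing leading bias. The upper bounds also hold for regenerative ratio estimates.

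**Key words.** Markov chain, simulation, derivative estimation, common random numbers, quantile coupling, antithetic variates

**AMS subject classifications.** 60J10, 65C05, 65C40

## 1. Introduction

A simple way to estimate a derivative by simulation is to run one program at two nearby parameter values and divide the difference of the outputs by the increment. A small increment reduces the bias but magnifies the noise. The usual remedy is to feed both runs the same random numbers. How much this helps depends on how the program turns those numbers into a sample path.

Consider a finite Markov chain $\{X_n\}$ with transition matrix $P(\theta)$, cost $f(x,\theta)$, and steady-state mean cost $J(\theta)$. Write $S_N(\theta)=\sum_{n=1}^N f(X_n,\theta)$. The FD estimator of $J'(\theta)$ is

$$h^{FD}(N,\delta)=\frac{S_N(\theta+\delta)-S_N(\theta)}{N\delta}, \tag{1}$$

and its accuracy is measured by the root mean square error (RMSE).

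Independent runs give the rate $N^{-1/4}$ (Zazanis and Suri (1993); Dai (1997)). L'Ecuyer and Perron (1994) obtained $N^{-1/2}$ with CRN under the conditions of infinitesimal perturbation analysis. These require sample performances that are continuous in $\theta$, which generally fails on a finite state space. Dai (1997, Theorem 3.2) treated finite chains in which the $n$th transitions of both runs are driven by one fresh random number. He proved the rate $N^{-1/3}$ when the kernel of the coupled pair is analytic in $\delta$ and has a single aperiodic recurrent class at $\delta=0$. He also obtained $N^{-2/5}$ for the *symmetric difference* (SD) and $N^{-1/3}$ for regenerative estimates, and he showed that $N^{-1/3}$ cannot in general be improved within his class of schemes.

Later couplings for continuous-time chains over a finite horizon lead to the same exponents in the number of replications (Anderson (2012)). For general difference formulas, Anderson and Ma (2026, Corollary 4.2) bound the variance of the numerator by $O(\delta)$. This gives the rate $N^{-\ell/(2k+2\ell-1)}$ for a formula of order $\ell$ for the $k$th derivative. Estimators that use the derivative of the kernel reach $N^{-1/2}$ (Glynn and L'Ecuyer (1995); Wang and Rhee (2026)).

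We keep the estimator (1), require every run to have exactly the law of the chain, and ask three questions.

(a) *Can two runs from the same seed reach $N^{-1/2}$?* They can, for every finite irreducible chain with $C^2$ data (Theorem 3.2). Dai's bound $O(N\delta)$ on the variance of the numerator of (1) is replaced by $O(1+N\delta^2)$, and no hypothesis on a coupled chain is needed. The scheme necessarily lies outside his transition-by-transition class.

(b) *Can difference estimates converge faster than $N^{-1/2}$?* They can, if each run is paired with an antithetic one. When the possible transitions do not depend on $\theta$ and the data are $C^{k+\ell}$, the rate is $N^{-\ell/(k+\ell)}$ (Theorem 4.1). This gives $N^{-2/3}$ for SD and $N^{-1/2}$ for the central second difference.

(c) *Are these rates the best possible?* They are, over all couplings, under the additional conditions listed in the abstract (Theorems 3.3 and 4.2).

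The scheme combines known devices. One exponential clock per transition is the next reaction method (Gibson and Bruck (2000)), and sharing such clocks between runs is the common reaction path method of Rathinam, Sheppard, and Khammash (2010). Coupling block sums to Gaussian variables by quantiles goes back at least to Komlós, Major, and Tusnády (1975). Drawing a gamma sum before its summands is gamma bridge sampling (Avramidis and L'Ecuyer (2006)). Antithetic variates are due to Hammersley and Morton (1956). We add a rule by which each run sizes its blocks from its own history, and a proof that the accumulated error between nearby runs stays bounded.

Two other results are close to ours. First, the Wasserstein central limit theorem of Zhang and Xie (2026, Corollary 1) places a nondegenerate additive functional within $L^2$ distance $O(1)$ of a Gaussian vector. Tying all runs to one such vector shows abstractly that couplings with bounds like ours exist. That argument uses the law of $S_N(\theta)$, whose mean is the unknown. Our scheme is explicit and uses neither $f$ nor any stationary quantity. Second, rotor walks approximate stationary means with error $O(1/N)$ (Holroyd and Propp (2010)), but they do not have the law of the chain.

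Section 2 collects facts about Markov chains. Section 3 describes the scheme and answers question (a). Section 4 treats general difference formulas, and section 5 treats ratio estimates. An estimate for gamma quantiles is proved in the appendix.

## 2. Preliminaries

Throughout, the state space $\mathcal S$ is finite, $\Theta$ is an open interval, and $X_0=x_0$ is fixed. We always assume the following.

**(A)** *$P(\theta)=[p_{xy}(\theta)]$ is irreducible for every $\theta\in\Theta$, and $P$ and $f$ are twice continuously differentiable in $\theta$.*

Fix $\theta_0\in\Theta$. Our notation is as follows:

- $\mathcal E$ is the set of *edges* $e=(x,y)$ with $p_e(\theta)>0$ for some $\theta$, and $\mathcal E_0=\{e:p_e(\theta_0)>0\}$;
- $\Theta_0\subset\Theta$ is a compact interval, with $\theta_0$ in its interior, on which $p_e>0$ for all $e\in\mathcal E_0$;
- $\epsilon(\theta)=\max_{e\in\mathcal E\setminus\mathcal E_0}\sqrt{p_e(\theta)}$, with $\epsilon=0$ if $\mathcal E=\mathcal E_0$;
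- $\pi$ is the stationary distribution, and $\nu_{xy}=\pi(x)p_{xy}$;
- $K_e(n)$ is the number of traversals of $e$ in the first $n$ transitions, and $D_e(n)=K_e(n)-n\nu_e$.

A nonnegative $C^2$ function has zero derivative at an interior zero. Hence $\epsilon(\theta)\le C|\theta-\theta_0|$ on $\Theta_0$.

We write $\|\cdot\|_q$ for the $L^q$ norm and $O_q(b)$ for a random variable whose $L^q$ norm is at most $Cb$. The symbol $O(b)$ denotes a deterministic bound. Constants may depend on $P$, $f$, $\Theta_0$, $q$, and the difference formula. They do not depend on $N$, $\delta$, time indices, or $\theta\in\Theta_0$. "Exponential" means exponential with mean one unless a rate is given.

By irreducibility, $I-P+\mathbf 1\pi$ is invertible. For $\varphi:\mathcal E\to\mathbb R$, put

$$\bar\varphi(x)=\sum_y p_{xy}\varphi_{xy},\qquad g=(I-P+\mathbf 1\pi)^{-1}\bar\varphi,\qquad w^\varphi_{xy}=\varphi_{xy}-\pi\bar\varphi+g(y)-g(x).$$

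Then $g-Pg=\bar\varphi-\pi\bar\varphi$, so

$$\sum_y p_{xy}w^\varphi_{xy}=0\quad\text{for all }x, \tag{2}$$

$$\sum_e\varphi_eD_e(n)=\sum_e w^\varphi_eK_e(n)+g(X_0)-g(X_n). \tag{3}$$

By Cramer's rule, $\pi$, $g$, and $w^\varphi$ are as smooth in $\theta$ as $P$ and $\varphi$. By (2), the sum on the right of (3) is a martingale with bounded increments. Taking $\varphi$ to be the indicator of an edge and applying Azuma's inequality, we get

$$\|D_e(t)-D_e(s)\|_q\le C\sqrt{t-s},\qquad 0\le s<t,\quad 1\le q<\infty. \tag{4}$$

For $\varphi_{xy}=f(y,\theta)$ we write $w$ for $w^\varphi$. The left side of (3) is then $S_n-nJ$, so $|E[S_N]-NJ|\le C$. Define

$$a(\theta)=\sum_{e\in\mathcal E}\nu_ew_e^2,\qquad v(\theta)=\big(-w_e\sqrt{\nu_e}\,\big)_{e\in\mathcal E_0}.$$

Thus $a=\lim_N Var[S_N]/N$ is the asymptotic variance. For $e\in\mathcal E_0$, $\nu_e$ is bounded away from zero on $\Theta_0$. Hence $v$ is as smooth there as $P$ and $f$.

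## 3. FD estimates with blockwise CRN

### 3.1. The simulation scheme

Let $N\ge6$, and let $R$ be the largest integer with $2(2^R-1)\le N$. Take the list

$$1,2,\dots,2^{R-1},2^{R-1},\dots,2,1$$

and add $N-2(2^R-1)$, which is less than $2^{R+1}$, to its $R$th term. Call the result $n_1,\dots,n_{2R}$ and put $t_j=n_1+\dots+n_j$, $t_0=0$. *Stage* $j$ consists of transitions $t_{j-1}+1,\dots,t_j$. Consecutive stage lengths differ by a factor of at most 10. For each fixed $\gamma>0$,

$$n_j\le10\,t_{j-1}\ \ (j\ge2),\qquad \sum_j n_j^{-\gamma}\le C,\qquad \sum_{i\le j}n_i^\gamma\le Ct_j^\gamma. \tag{5}$$

Define safety margins $b_j=n_j^{2/3}/10$ for $0<j<2R$, and $b_0=b_{2R}=0$. Put $\bar n_j=n_j+b_j-b_{j-1}$. Then $n_j/2\le\bar n_j\le2n_j$ and $\sum_j\bar n_j=N$.

Let $H_m=F_m^{-1}\circ\Phi$, where $F_m$ is the distribution function of a sum of $m$ independent exponentials and $\Phi$ is the standard normal distribution function. Put $H_0=0$.

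The *seed* $\xi$ consists of standard normal variables $Z_{e,j}$ and exponential variables $r_e(0)$, $\zeta_{e,j,i}$, and $\zeta_n$, all independent. The same seed is used for every $\theta$.

**Scheme B.** Each edge $e$ has a *residual* $r_e$, initially $r_e(0)$, and a first-in first-out *buffer*, initially empty.

(a) *Refill.* At the start of stage $j$, bring the length of the buffer of $e$ to $c_{e,j}$, where

$$c_{e,1}=1,\qquad c_{e,j}=\left\lceil (n_j+b_j)\frac{K_e(t_{j-1})}{t_{j-1}}\right\rceil\quad(j\ge2). \tag{6}$$

If the buffer is too long, delete its last entries. If it is short by $m\ge1$ entries, append the *block*

$$H_m(Z_{e,j})\,\frac{\zeta_{e,j,i}}{\zeta_{e,j,1}+\dots+\zeta_{e,j,m}},\qquad i=1,\dots,m.$$

(b) *Transition.* If $X_{n-1}=x$, let $\tau_n=\min\{r_{xy}/p_{xy}:p_{xy}>0\}$ and let $X_n$ be the minimizing $y$. Subtract $p_{xy}\tau_n$ from $r_{xy}$ for every edge leaving $x$.

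(c) *Reset.* The residual of the edge just traversed is now zero. Remove the first entry $\eta_n$ from that edge's buffer and make it the new residual. If the buffer is empty, use the *spare* $\eta_n=\zeta_n$.

A transition takes time proportional to the number of edges leaving the current state. By (6), a run creates at most $1.1N+2R|\mathcal E|$ buffer entries. It evaluates at most $2R|\mathcal E|=O(\log N)$ gamma quantiles. Runs at different parameter values exchange no information and can be made one after another.

Let $r(n)$ be the vector of residuals after the $n$th reset, and let $\mathcal F_n=\sigma(r(0),\eta_1,\dots,\eta_n)$. Note that $X_0,\dots,X_{n+1}$ are $\mathcal F_n$-measurable.

**LEMMA 3.1.** (i) *Given $\mathcal F_n$, the entries in the buffers at time $n$ are independent exponentials, both before and after a refill. Moreover, $\eta_{n+1}$ is exponential and independent of $\mathcal F_n$.*

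(ii) *$\{X_n\}$ is a Markov chain with transition matrix $P(\theta)$. The components of $r(n)$ are independent exponentials, independent of $(X_0,\dots,X_n)$.*

*Proof.* (i) We use induction on the operations of the scheme. The buffer lengths and refill times are determined by the path so far. A deletion therefore removes entries at $\mathcal F_n$-measurable positions and preserves the assertion.

A block is built from seed variables that have not been used before. It is a variable with law $F_m$ times an independent uniform point of the simplex. Hence it consists of $m$ independent exponentials, independent of the earlier history given $m$.

Finally, $\eta_{n+1}$ is either an entry at an $\mathcal F_n$-measurable position or an unused seed variable. So it is exponential given $\mathcal F_n$, and the remaining entries are independent exponentials given $\mathcal F_{n+1}$.

(ii) Assume the assertion about $r(n-1)$, and condition on $X_0,\dots,X_{n-1}$ with $X_{n-1}=x$. The ratios in (b) are independent exponentials with rates $p_{xy}$, so $y$ is selected with probability $p_{xy}$. By lack of memory, given the selected edge, the other residuals are again independent exponentials after the subtraction. By (i), $\eta_n$ is an exponential independent of all these variables. □

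Define

$$M_e(n)=\sum_{i\le n}(\eta_i-1)\,1\{(X_{i-1},X_i)=e\}.$$

**LEMMA 3.2.** *If $\varphi$ is bounded uniformly on $\Theta_0$, then*

$$\sum_e\varphi_eD_e(n)=-\sum_e w_e^\varphi M_e(n)+O_2(1). \tag{7}$$

*For $e\notin\mathcal E_0$ and $s<t$,*

$$\|M_e(t)-M_e(s)\|_2\le C\epsilon(\theta)\sqrt{t-s}. \tag{8}$$

*Proof.* Let $\Lambda_x(n)$ be the sum of the $\tau_i$ with $i\le n$ and $X_{i-1}=x$. Accounting for everything added to and subtracted from the residual of $e=(x,y)$ gives

$$r_e(0)+K_e(n)+M_e(n)=p_e\Lambda_x(n)+r_e(n).$$

Multiply by $w_e^\varphi$ and sum over $e$. The terms containing $\Lambda_x$ vanish by (2), and the residuals are $O_2(1)$ by Lemma 3.1. Now (7) follows from (3).

The $i$th indicator in $M_e$ is $\mathcal F_{i-1}$-measurable. Hence

$$\|M_e(t)-M_e(s)\|_2^2=E[K_e(t)-K_e(s)]\le p_e\,(t-s),$$

which gives (8). □

### 3.2. Rate of convergence

By (7), it suffices to understand the sums $M_e$. We use the following estimate, proved in the appendix. For a standard normal $Z$ and all integers $m\ge0$,

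$$\big\|H_m(Z)-m-\sqrt m\,Z-(Z^2-1)/3\big\|_2\le C(1+m)^{-1/2}. \tag{9}$$

Fix $e\in\mathcal E_0$ and drop it from the notation. Put $A_0=A_1=B_0=0$ and

$$A_j=\frac{n_j+b_j}{t_{j-1}}D(t_{j-1})\quad(j\ge2),\qquad B_j=D(t_j)-D(t_{j-1})\quad(j\ge1),$$

$$W_j=A_j-A_{j-1}+B_{j-1},\qquad Y_j=\frac{W_j}{2\sqrt{\nu\bar n_j}}\quad(j\ge1).$$

By (4) and (5), $A_j$, $B_j$, and $W_j$ are $O_q(\sqrt{n_j})$, and $Y_j=O_q(1)$, for every $q$. Call the sum of a set of entries minus their number its *centered sum*. Let $U_j$ be the centered sum of the buffer at the end of stage $j$, with $U_0=0$.

**LEMMA 3.3.** *For $e\in\mathcal E_0$ and $1\le j\le2R$, we have $U_j=O_2(n_j^{1/3})$ and*

$$M(t_j)-M(t_{j-1})=\sqrt{\nu\bar n_j}\,Z_j+Y_jZ_j+\frac{Z_j^2-1}{3}+U_{j-1}-U_j+O_2(n_j^{-1/2}). \tag{10}$$

*Proof. Step 1. The size of the block.* In stage $j$, let $m_j$ be the number of entries appended, $d_j$ the number deleted, $s_j$ the number of spares used, and $u_j$ the number of entries left at the end. Put $u_0=s_0=0$.

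By (6), $c_j=\nu(n_j+b_j)+A_j+O(1)$. The edge is traversed $\nu n_j+B_j$ times during the stage. Hence $u_j$ and $s_j$ are the positive and negative parts of

$$u_j-s_j=\nu b_j+A_j-B_j+O(1). \tag{11}$$

Likewise, $m_j$ and $d_j$ are the positive and negative parts of

$$m_j-d_j=c_j-u_{j-1}=\nu\bar n_j+W_j-s_{j-1}+O(1). \tag{12}$$

For $\beta>0$ and real $z$, the negative part of $\beta+z$ is at most $|z|^{10}/\beta^9$. Applied to (11) with $\beta=\nu b_j$, this gives $s_j=O_q(n_j^5/n_j^6)=O_q(1/n_j)$ for $j<2R$. For $j=2R$ the same bound is immediate from (11), since $n_j=1$. Applied to (12) with $\beta=\nu\bar n_j$, it gives $d_j=O_q(1/n_j)$. Consequently,

$$E[u_j]\le Cn_j^{2/3},\qquad m_j=\nu\bar n_j+W_j+O_q(1). \tag{13}$$

Chebyshev's inequality gives $\text{Prob}\{m_j<\nu\bar n_j/2\}\le C/n_j$. Therefore $E[(1+m_j)^{-1}]\le C/n_j$.

*Step 2. The sum of the block.* For $m\ge0$ and $\mu>0$,

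$$\left|\sqrt m-\sqrt\mu-\frac{m-\mu}{2\sqrt\mu}\right|=\frac{(\sqrt m-\sqrt\mu)^2}{2\sqrt\mu}\le\frac{(m-\mu)^2}{2\mu^{3/2}}.$$

With (13) for $q=4$, this yields $\sqrt{m_j}=\sqrt{\nu\bar n_j}+Y_j+O_2(n_j^{-1/2})$. The pair $(m_j,Y_j)$ is determined by the first $j-1$ stages, so it is independent of $Z_j$. Applying (9) conditionally on this pair, we obtain

$$H_{m_j}(Z_j)-m_j=\sqrt{\nu\bar n_j}\,Z_j+Y_jZ_j+\frac{Z_j^2-1}{3}+O_2(n_j^{-1/2}). \tag{14}$$

*Step 3. The entries actually used.* The increment $M(t_j)-M(t_{j-1})$ equals

$$H_{m_j}(Z_j)-m_j+U_{j-1}-U_j,$$

plus the centered sum of the spares, minus the centered sum of the deleted entries.

By Lemma 3.1(i), $E[U_j^2]=E[u_j]\le Cn_j^{2/3}$, and the centered sum of the deleted entries has second moment $E[d_j]\le C/n_j$. The event that transition $n$ uses a spare for $e$ in stage $j$ belongs to $\mathcal F_{n-1}$. So the centered sum of the spares has second moment $E[s_j]\le C/n_j$. Together with (14), these bounds prove the lemma. □

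The variables

$$G_e=\sum_j\sqrt{\bar n_j/N}\;Z_{e,j},\qquad e\in\mathcal E_0,$$

form a standard normal vector $G$ that does not depend on $\theta$. All of our upper bounds come from the following expansion.

**THEOREM 3.1.** *Assume* (A), *use Scheme B, and define $\rho_N$ by*

$$S_N(\theta)=NJ(\theta)+\sqrt N\,\langle v(\theta),G\rangle+\rho_N(\theta). \tag{15}$$

*Then for all $N\ge6$ and $\theta,\theta'\in\Theta_0$,*

$$\|\rho_N(\theta')-\rho_N(\theta)\|_2\le C\Big(1+|\theta'-\theta|\log N+\big(\epsilon(\theta)+\epsilon(\theta')\big)\sqrt N\Big). \tag{16}$$

*Proof.* Let $\nabla$ denote the value of a quantity at $\theta'$ minus its value at $\theta$. Put $\lambda=|\theta'-\theta|+\epsilon(\theta)+\epsilon(\theta')$. Each of the $2R$ terms $Y_jZ_j$ in (10) may be of order one. The main point is that these terms nearly agree in the two runs.

*Step 1. Comparison of the counts.* By Lemma 3.3, the increment of $M_{e'}$ over stage $j$ is $\sqrt{\nu_{e'}\bar n_j}\,Z_{e',j}+O_2(n_j^{1/3})$ for $e'\in\mathcal E_0$. Let $\varphi$ be the indicator of $e\in\mathcal E_0$. Then (7) and (8) give

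$$B_{e,j}=-\sqrt{\bar n_j}\sum_{e'\in\mathcal E_0}w^\varphi_{e'}\sqrt{\nu_{e'}}\,Z_{e',j}+O_2\big(n_j^{1/3}+\epsilon(\theta)n_j^{1/2}\big).$$

The coefficients $w^\varphi_{e'}\sqrt{\nu_{e'}}$ are Lipschitz on $\Theta_0$, so

$$\|\nabla B_{e,j}\|_2\le C(n_j^{1/3}+\lambda n_j^{1/2}). \tag{17}$$

Summing and using (5), we get $\|\nabla D_e(t_j)\|_2\le C(t_j^{1/3}+\lambda t_j^{1/2})$. Hence, for $j\ge2$,

$$\|\nabla A_{e,j}\|_2\le Cn_j\big(t_{j-1}^{-2/3}+\lambda t_{j-1}^{-1/2}\big)\le C(n_j^{1/3}+\lambda n_j^{1/2}).$$

So the bound (17) also holds for $\nabla W_{e,j}$. Since $\nu_e^{-1/2}$ is Lipschitz and $W_{e,j}=O_2(\sqrt{n_j})$,

$$\|\nabla Y_{e,j}\|_2\le C(n_j^{-1/6}+\lambda). \tag{18}$$

*Step 2. Summation over the stages.* Sum (10) over $j$. The terms $U_j$ telescope, and $U_{2R}=O_2(1)$ because $n_{2R}=1$. The errors are summable by (5). Thus, for $e\in\mathcal E_0$,

$$M_e(N)=\sqrt{N\nu_e}\,G_e+Q_e+O_2(1),\qquad Q_e=\sum_j\Big(Y_{e,j}Z_{e,j}+\frac{Z_{e,j}^2-1}{3}\Big).$$

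We have $\|Q_e\|_2\le C\log N$. The variable $Z_{e,j}$ is independent of the first $j-1$ stages of the two runs taken together. Therefore (18) and (5) give

$$\|\nabla Q_e\|_2\le\sum_j\|\nabla Y_{e,j}\|_2\le C(1+\lambda\log N).$$

*Step 3. The cost.* Apply (7) with $\varphi_{xy}=f(y,\theta)$, and use (8) for the edges outside $\mathcal E_0$. This yields

$$\rho_N(\theta)=-\sum_{e\in\mathcal E_0}w_eQ_e+O_2\big(1+\epsilon(\theta)\sqrt N\big).$$

Since $w_e$ is bounded and Lipschitz, $\|\nabla(w_eQ_e)\|_2\le C(1+\lambda\log N)$. As $\log N\le\sqrt N$, (16) follows. □

**THEOREM 3.2.** *Assume* (A), *and run Scheme B from the same seed at $\theta_0$ and at $\theta_0+\delta\in\Theta_0$, where $\delta>0$. Then for all $N\ge6$,*

$$Var[S_N(\theta_0+\delta)-S_N(\theta_0)]\le C(1+N\delta^2),$$

$$\mathrm{RMSE}[h^{FD}(N,\delta)]\le C\Big(\delta+\frac1{\sqrt N}+\frac1{N\delta}\Big).$$

*In particular, $\delta=cN^{-1/2}$ gives the rate $N^{-1/2}$ for every constant $c>0$.*

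*Proof.* The function $v$ is Lipschitz, $\epsilon(\theta_0)=0$, and $\epsilon(\theta_0+\delta)\le C\delta$. So Theorem 3.1 gives

$$S_N(\theta_0+\delta)-S_N(\theta_0)=N\big(J(\theta_0+\delta)-J(\theta_0)\big)+O_2(1+\delta\sqrt N).$$

Both bounds follow, since $J$ is $C^2$. □

The next theorem shows that no other pair of runs has a better rate in general.

**THEOREM 3.3.** *Assume* (A), *and suppose that $P(\theta_0)$ is aperiodic and $a'(\theta_0)\ne0$. There are $c,\delta_0>0$ and $N_0$ such that*

$$\mathrm{RMSE}[h^{FD}(N,\delta)]\ge cN^{-1/2}$$

*for all $N\ge N_0$, all $0<\delta\le\delta_0$, and every coupling of the runs at $\theta_0$ and $\theta_0+\delta$.*

*Proof.* Let $\Pi=\mathbf 1\pi$. At $\theta_0$ the spectral radius of $P-\Pi$ is less than one. In a suitable operator norm we therefore have $\|P-\Pi\|\le\beta<1$ near $\theta_0$, for some $\beta>0$. Since $P^n-\Pi=(P-\Pi)^n$ for $n\ge1$, both $P^n-\Pi$ and its derivative in $\theta$ are $O((n+1)\beta^n)$ there.

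Put $V_N(\theta)=Var[S_N(\theta)]$ and $\chi(x)=\sum_yp_{xy}w_{xy}^2$. By (2) and (3),

$$\begin{aligned}V_N-Na={}&\sum_{i=0}^{N-1}\big((P^i-\Pi)\chi\big)(x_0)+Var[g(X_N)]\\&-2\sum_{i=1}^N\sum_{x,y}P^{i-1}(x_0,x)\,p_{xy}w_{xy}\,\big((P^{N-i}-\Pi)g\big)(y).\end{aligned}$$

The right side and its derivative are bounded near $\theta_0$, uniformly in $N$. Hence $V_N\le CN$. For large $N$ and small $\delta$ we also have $|V_N(\theta_0+\delta)-V_N(\theta_0)|\ge|a'(\theta_0)|N\delta/2$.

Under any coupling, the standard deviation of the numerator of (1) is at least

$$\Big|\sqrt{V_N(\theta_0+\delta)}-\sqrt{V_N(\theta_0)}\Big|\ge c\,\delta\sqrt N.$$

Division by $N\delta$ completes the proof. □

*Remark 3.1. Relation to Dai's lower bound.* Theorem 3.3 and Corollary 3.1 of Dai (1997) concern schemes in which the pair of runs is itself a Markov chain, driven by one fresh random input per transition. In Scheme B, a single variable $Z_{e,j}$ influences a whole block of transitions. The scheme makes no attempt to keep the two paths together. It matches only the fluctuations of their transition counts.

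*Remark 3.2. Limitations.* The run length must be chosen in advance. Our constants depend on the chain, and we have not tracked their growth with the number of states. The results concern rates in $N$ for a fixed family of chains.

## 4. Convergence of general difference formulas

Let $k,\ell\ge1$. A *formula of order $\ell$ for the $k$th derivative* is a finite sum

$$\mathcal D_\delta\psi(\theta)=\delta^{-k}\sum_i\omega_i\,\psi(\theta+\alpha_i\delta)$$

such that $\sum_i\omega_i\alpha_i^m=k!\,1\{m=k\}$ for $0\le m<k+\ell$ and $\sum_i\omega_i\alpha_i^{k+\ell}\ne0$. By Taylor's theorem there is a constant $\kappa\ne0$ such that, for $\psi\in C^{k+\ell}$,

$$\mathcal D_\delta\psi=\psi^{(k)}+\kappa\,\psi^{(k+\ell)}\delta^\ell+o(\delta^\ell) \tag{19}$$

locally uniformly. FD, SD, and the central second difference have $(k,\ell)=(1,1)$, $(1,2)$, and $(2,2)$, respectively.

Let $\xi^-$ be the seed $\xi$ with every $Z_{e,j}$ replaced by $-Z_{e,j}$. It has the same law as $\xi$, so it also produces exact runs. We estimate $J^{(k)}(\theta)$ by

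$$h(N,\delta)=\frac{\mathcal D_\delta S_N(\theta;\xi)}{N}\qquad\text{or}\qquad h^{A}(N,\delta)=\frac{\mathcal D_\delta S_N(\theta;\xi)+\mathcal D_\delta S_N(\theta;\xi^-)}{2N}.$$

In this section $\Theta_1$ is a compact interval of positive length in the interior of $\Theta_0$.

**THEOREM 4.1.** *Assume* (A). *Suppose that $P$ and $f$ are $C^{k+\ell}$ and that the set of positive entries of $P(\theta)$ is the same for all $\theta\in\Theta_0$. Use Scheme B with $\delta=cN^{-1/(k+\ell)}$, where $c>0$. Then, as $N\to\infty$ and uniformly in $\theta\in\Theta_1$,*

$$\mathrm{RMSE}[h(N,\delta)]=O\big(N^{-1/2}+N^{-\ell/(k+\ell)}\big),\qquad \mathrm{RMSE}[h^A(N,\delta)]=O\big(N^{-\ell/(k+\ell)}\big).$$

*Proof.* For large $N$, all the points $\theta+\alpha_i\delta$ lie in $\Theta_0$ and $\delta\log N\le1$. By (15),

$$h(N,\delta)=\mathcal D_\delta J+N^{-1/2}\langle\mathcal D_\delta v,G\rangle+N^{-1}\mathcal D_\delta\rho_N. \tag{20}$$

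By (19), the first term is $J^{(k)}+O(\delta^\ell)$, and $\mathcal D_\delta v$ is bounded.

Since $\sum_i\omega_i=0$, we may subtract $\rho_N(\theta)$ from each value of $\rho_N$ in the last term. As $\epsilon=0$ on $\Theta_0$, (16) shows that this term is $O_2(N^{-1}\delta^{-k})$. Both $\delta^\ell$ and $N^{-1}\delta^{-k}$ are of order $N^{-\ell/(k+\ell)}$, which proves the first bound.

Replacing $\xi$ by $\xi^-$ changes $G$ to $-G$ and preserves the law of the last term in (20). The middle term therefore cancels in $h^A$, and the second bound follows. □

For the converse we allow any fixed number of runs at each point, coupled in any way.

**THEOREM 4.2.** *Assume* (A). *Suppose that $P$ is $C^{k+\ell}$, $f$ is integer valued, the weights $\omega_i$ are rational, and $J^{(k+\ell)}$ does not vanish identically on $\Theta_1$. Fix an integer $b\ge1$. Let $\hat h$ be obtained by applying $\mathcal D_\delta$ to averages of $S_N/N$ over $b$ runs at each point. The joint law of the runs is arbitrary and may depend on $\theta$, $N$, $\delta$, and $f$. Then there are $c,\delta_0>0$ such that, for all $N\ge1$ and $0<\delta\le\delta_0$,*

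$$\sup_{\theta\in\Theta_1}\mathrm{RMSE}[\hat h]\ge cN^{-\ell/(k+\ell)}.$$

*Proof.* Choose $\theta_1\in\Theta_1$ with $J^{(k+\ell)}(\theta_1)\ne0$. By (19) and $|E[S_N]-NJ|\le C$, the absolute bias at $\theta_1$ is at least $c_1\delta^\ell-C_1/(N\delta^k)$ for $\delta\le\delta_0$, with $c_1,C_1>0$. If $N\delta^{k+\ell}\ge2C_1/c_1$, this is at least $c_1\delta^\ell/2$, and the assertion follows.

Suppose instead that $N\delta^{k+\ell}<2C_1/c_1$. Let $L$ be a common denominator of the $\omega_i$. For every $\theta$, the estimate $\hat h$ takes values in the lattice $\lambda\mathbb Z$, where

$$\lambda=\frac1{LbN\delta^k}\ge c_2N^{-\ell/(k+\ell)}.$$

The function $J^{(k)}$ is not constant on $\Theta_1$, so its range is a closed interval of some length $\lambda_0>0$. That interval contains a point at distance at least $\min\{\lambda,\lambda_0\}/2$ from $\lambda\mathbb Z$. At the corresponding $\theta$, the error is at least this large with probability one. □

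*Example 4.1.* Let $\mathcal S=\{0,1\}$, let both rows of $P(\theta)$ be $(1,\theta)/(1+\theta)$ with $0<\theta<1$, and let $f(x,\theta)=x$. Then $J=\theta/(1+\theta)$ has no vanishing derivative, and $a=\theta/(1+\theta)^2$ has $a'>0$. All the preceding theorems apply. Uniformly on $\Theta_1$, the best rates over all couplings of a fixed number of runs are $N^{-1/2}$ for FD and $N^{-2/3}$ for SD. Scheme B attains them with two and four runs, respectively.

## 5. Regenerative structure

Let $\sigma_t$ be the time of the $t$th return to $x_0$, with $\sigma_0=0$. The ratio estimate of $J(\theta)$ from $N$ cycles is

$$\hat J_N(\theta)=\frac1{\sigma_N}\sum_{n=1}^{\sigma_N}f(X_n,\theta).$$

Dai (1997, Theorem 5.1) obtained the rate $N^{-1/3}$ for its finite difference. We adapt Scheme B by counting time in cycles. Stage $j$ now consists of $n_j$ cycles, and $K_e(t_{j-1})$ in (6) is replaced by $K_e(\sigma_{t_{j-1}})$.

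**THEOREM 5.1.** *For this version of Scheme B, Theorems 3.2 and 4.1 hold under their respective assumptions with $S_N$ replaced by $N\hat J_N$.*

*Proof.* Put $\mu=E[\sigma_1]=1/\pi(x_0)$ and

$$\nu_e^*=\mu\nu_e,\qquad D_e^*(t)=K_e(\sigma_t)-t\nu_e^*,\qquad M_e^*(t)=M_e(\sigma_t).$$

The proofs of Lemma 3.3 and Theorem 3.1 use the chain only through Lemma 3.1, the relations (4), (7), and (8), the smoothness of $\nu$ and $w^\varphi$, and the positivity of $\nu_e$ on $\mathcal E_0$. We check the starred versions of these facts.

The proof of Lemma 3.1 is unchanged, because refill times are still determined by the path so far. Its conclusions extend to time $\sigma_t$ by conditioning on $\{\sigma_t=n\}$, an event determined by $X_0,\dots,X_n$.

The cycles are independent and identically distributed. Their lengths have geometric tails, uniformly on $\Theta_0$, and $E[K_e(\sigma_1)]=\nu_e^*$. The Marcinkiewicz–Zygmund inequality gives (4) for $D^*$. Also $\|M_e^*(t)-M_e^*(s)\|_2^2=\nu_e^*(t-s)$, which gives (8).

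For (7), let $g^*(x)$ be the expected sum of $\varphi$ over the transitions from $x$ up to the first visit to $x_0$ at a positive time. It solves a nonsingular linear system, so it is as smooth as $P$ and $\varphi$. Moreover, $g^*(x_0)=\sum_e\nu_e^*\varphi_e$. Define

$$w^{*\varphi}_{xy}=\varphi_{xy}+g^*(y)1\{y\ne x_0\}-g^*(x).$$

These weights satisfy (2). Telescoping within each cycle gives

$$\sum_e\varphi_eD_e^*(t)=\sum_ew_e^{*\varphi}K_e(\sigma_t).$$

The proof of Lemma 3.2 now gives (7) for the starred quantities.

Take $\varphi_{xy}=(f(y,\theta)-J(\theta))/\mu$, for which $\sum_e\nu_e^*\varphi_e=0$. Then

$$F:=\sum_e\varphi_eD_e^*(N)=\frac{\sigma_N(\hat J_N-J)}{\mu}.$$

The proof of Theorem 3.1 yields $F=\sqrt N\langle v^*,G\rangle+\rho_N^*$, where $v_e^*=-w_e^{*\varphi}\sqrt{\nu_e^*}$ and $\rho_N^*$ satisfies (16). Finally,

$$N(\hat J_N-J)=F+F\,\frac{N\mu-\sigma_N}{\sigma_N}.$$

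Here $\sigma_N\ge N$, while $F$ and $\sigma_N-N\mu=\sum_eD_e^*(N)$ are both $O_4(\sqrt N)$. So the last term is $O_2(1)$. Thus $N\hat J_N$ satisfies (15) and (16), with $v^*$ in place of $v$. These relations and the smoothness of $v^*$ are all that the proofs of Theorems 3.2 and 4.1 require. □

## Appendix

We prove (9). The argument uses the cube-root transformation of Wilson and Hilferty (1931), in the normalization of Marsaglia and Tsang (2000), and the following inequality.

Let $Z$ be standard normal and let $T$ be an increasing function of $Z$. Suppose that the law of $T$ has density $\psi$ with respect to the law of $Z$, with $\sqrt\psi$ continuously differentiable. Then

$$E[(T-Z)^2]\le2E[\log\psi(T)]\le E\big[\big((\log\psi)'(T)\big)^2\big]. \tag{21}$$

The first inequality is the transportation inequality of Talagrand (1996), since the increasing coupling is optimal on the line. The second is the logarithmic Sobolev inequality of Gross (1975).

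It suffices to treat $m\ge3$. Put

$$\Gamma=H_m(Z),\qquad\mu=m-\tfrac13,\qquad y=(\Gamma/\mu)^{1/3},\qquad T=3\sqrt\mu\,(y-1).$$

Since $|y-1|\le|y^3-1|$, we have $|T|\le3|\Gamma-\mu|/\sqrt\mu$. So every moment of $T$ is bounded uniformly in $m$. Also

$$E[y^{-6}]=\frac{\mu^2}{(m-1)(m-2)}\le C.$$

The density of $y$ is proportional to $y^{3\mu}e^{-\mu y^3}$ on $y>0$. Hence $\sqrt\psi$, extended by zero, is continuously differentiable, and

$$(\log\psi)'(T)=\sqrt\mu\,(y^{-1}-y^2)+T=\sqrt\mu\,\frac{(1-y)^3}{y}=-\frac{T^3}{27\mu y}.$$

By (21) and Hölder's inequality, $\|T-Z\|_2\le C/m$. It follows that $\|\sqrt\mu\,T-\sqrt m\,Z\|_2\le Cm^{-1/2}$. The Cauchy–Schwarz inequality gives

$$\|T^2-Z^2\|_2^2\le\|T-Z\|_2\,\big\|(T-Z)(T+Z)^2\big\|_2\le C/m.$$

Expanding $\Gamma=\mu\big(1+T/(3\sqrt\mu)\big)^3$, we find

$$\Gamma-m=\sqrt\mu\,T+\frac{T^2-1}{3}+\frac{T^3}{27\sqrt\mu}.$$

The last term is $O_2(m^{-1/2})$, and (9) follows. □
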